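\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oE}{\overline{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\tih}{\widetilde{h}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\G}{\mathcal{G}_T}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ft}{\mathcal{F}_t}
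\newcommand{\CM}{C_{\mathcal{M}}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\dsgd}{\texttt{DSGD}}
\newcommand{\gt}{\texttt{GT-DSGD}}

\title{Tight High-Probability Rates for Every Stable Linear Method\\ in Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case high-probability (HP) rate, on smooth non-convex costs, of every stable linear method for distributed stochastic optimization with a tuned constant step-size. The class allows auxiliary variables, random links, local steps, client sampling, stale gradients and momentum. To each method we attach three numbers: a noise gain $s$, a leakage $v$ and a bias $b$. Suppose that local and global gradients differ by at most $\zeta+H\|x-x^1\|$, where $H=0$ is bounded heterogeneity and $H=2L$ is implied by $L$-smoothness. Then the average squared gradient over $T$ iterations, from an initial gap $\Delta$, has worst-case order
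\[
\sqrt{\frac{L\Delta(s\sigma^2+v\zeta^2)}{T}}+\Big(\frac{b\zeta L\Delta}{T}\Big)^{2/3}+\Delta\sqrt{\frac{bLH}{T}}+\Delta\Big(\frac{vLH^2}{T}\Big)^{1/3},
\]
where $\sigma$ is the noise level. The upper and lower bounds match up to universal constants and an additive $\widetilde{\mathcal{O}}(1/T)$, which is the only term that depends on the confidence level. With exact gradients and no heterogeneity bound, only three rates can therefore occur: $T^{-1/3}$, $T^{-1/2}$ and $T^{-1}$. Bias-correction, which is the condition $v=b=0$, is necessary and sufficient for a leading term free of heterogeneity. As special cases we obtain tight HP rates for gradient tracking over random networks, exact diffusion, SCAFFOLD, error feedback and federated averaging with client sampling.
\end{abstract}

\section{Introduction}

In distributed learning, $n\ge2$ agents with private costs $f_i:\R^d\to\R$ cooperate to solve
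\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x)=\frac1n\sum_{i\in[n]}f_i(x)\Big\}.
\end{equation}
Algorithms for \eqref{eq:problem} differ in how they react to heterogeneity, that is, to differences among the gradients $\nabla f_i$. Decentralized SGD (\dsgd) and federated averaging (FedAvg) \cite{mcmahan} are usually analyzed under a bound on these differences. Bias-corrected methods, such as gradient tracking (GT) \cite{nedic,xin}, exact diffusion (ED) \cite{ed} and SCAFFOLD \cite{scaffold}, keep extra variables in order to cancel them.

Armacki, Cai and Sayed \cite{source} recently gave the first high-probability (HP) guarantee for a bias-corrected decentralized method. They show that \dsgd{} with tracking (\gt) needs no heterogeneity bound, and they propose a unified HP theory of bias-correction as future work. Behind this lies a more basic question: \emph{which properties of a method decide its rate, and is bias-correction necessary or merely convenient?} Upper bounds for individual methods cannot settle this. We answer it with matching upper and lower bounds that apply to each stable linear method.

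\subsection{Literature Review}

\paragraph{Centralized HP Results.} HP bounds for non-convex SGD under light-tailed noise are given in, e.g., \cite{liu}. When the variance grows with the squared distance from the initial point, the optimal rate is $T^{-1/3}$ \cite{fazla}. Wu \cite{wu} shows that plain SGD attains it, by bounding descent and displacement in terms of each other. Our upper bound closes a loop of the same kind, and our $T^{-1/3}$ term reduces to theirs for plain SGD on sampled agents.

\paragraph{Distributed MSE Results.} Unified mean-squared error (MSE) upper bounds exist for \dsgd{} with local steps and changing graphs \cite{koloskova}, and for bias-corrected methods on static graphs \cite{suda}. For FedAvg, bounded heterogeneity can be replaced by a lower bound on every $f_i$ \cite{huang}. For convex Local SGD, \cite{patel} controls heterogeneity along the trajectory through second-order similarity. Algorithm-specific lower bounds, such as those of \cite{scaffold,koloskova} and the spectral bounds for GT in \cite{spectral}, are constructed one method at a time. Oracle lower bounds \cite{yuan} cover all methods, but do not distinguish among them. The view of algorithms as linear systems in feedback with a gradient is developed in \cite{lessard,sundararajan}, where it certifies linear convergence on strongly convex problems.

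\paragraph{Distributed HP Results.} Linear speed-up in the HP sense is proved for \dsgd{} under a heterogeneity bound in \cite{armacki}, and for \gt{} on a static network in \cite{source}. The leading non-convex term in both works is $\mathcal{O}(\log(d/\delta)/\sqrt{nT})$, where $\delta$ is the failure probability. We know of no published result, in the MSE or HP sense, that identifies the non-convex rate of an arbitrary member of a general class of methods.

\begin{table}[t]
\centering\small
\caption{The three numbers for common methods (see Section \ref{sec:examples}). Here $K$ is the number of local steps, $S$ the number of sampled agents, $\pi\in(0,1)$ a reporting probability and $\lambda\in(0,1)$ the second eigenvalue of a positive semidefinite circulant weight matrix. The last column is the worst-case rate with exact gradients and no heterogeneity bound; $T^{-1}$ is up to logarithms.}
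\label{tab:main}
\begin{tabular}{lcccc}
\toprule
Method & $s$ & $v$ & $b^2$ & Rate\\
\midrule
\dsgd, one-way packet loss & $\ge\frac1n$ & $>0$ & finite & $T^{-1/3}$\\[3pt]
FedAvg, $S<n$ & $\frac1S$ & $\frac{K(n-S)}{S(n-1)}$ & $\frac{(K-1)(2K-1)}{6}$ & $T^{-1/3}$\\
\midrule
Local SGD, $K\ge2$ & $\frac1n$ & $0$ & $\frac{(K-1)(2K-1)}{6}$ & $T^{-1/2}$\\[3pt]
\dsgd, with or without momentum & $\frac1n$ & $0$ & $\frac{\lambda^2}{(1-\lambda)^2}$ & $T^{-1/2}$\\[3pt]
Error feedback, random reporting & $\frac1n$ & $0$ & $\frac{1-\pi}{n\pi^2}$ & $T^{-1/2}$\\
\midrule
Stale gradients, random reporting & $\frac{2-\pi}{n\pi}$ & $0$ & $0$ & $T^{-1}$\\[3pt]
\gt{} with random links, ED, SCAFFOLD & $\frac1n$ & $0$ & $0$ & $T^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item We define three computable numbers $s,v,b$ for any stable linear method, and prove a dimension-free HP upper bound in terms of them (Theorem \ref{thm:upper}).
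\item We prove a matching lower bound for the same method (Theorem \ref{thm:lower}). It holds with high probability and uses only quadratic costs. Together, the bounds give the worst-case rate of each method up to universal constants (Theorem \ref{thm:main}).
\item We deduce that the methods fall into exactly three classes, and that only the bias-corrected ones have a leading term free of heterogeneity (Corollary \ref{cor:classes}).
\item We place common methods in these classes (Table \ref{tab:main}). For example, any positive rate of one-way packet loss moves \dsgd{} to the slowest class, while \gt{} keeps the centralized rate under symmetric link failures.
\end{enumerate}

\paragraph{Technical Challenges and Novelty.} In a general method the network average does not follow SGD, and the eventual weight of a gradient depends on future random events. We follow instead the expected consensus value of the state, in the spirit of perturbed iterates \cite{mania} and martingale approximation \cite{gordin}. We shift this point implicitly to remove a harmless common offset. The main step shows that the method responds to any smooth cost almost as it responds to constant gradients. This approximation is two-sided, so it yields both bounds, and all other features of the method end up in lower-order terms.

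\paragraph{Paper Organization.} Sections \ref{sec:setup} and \ref{sec:methods} describe the problems and the methods. Section \ref{sec:main} states the results, Section \ref{sec:examples} works out examples and Section \ref{sec:conc} concludes. The proofs of the lemmas and theorems are in the Appendix.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\one$ for the vector of ones and $J=\one\one^\top/n$. The norm $\|\cdot\|$ is Euclidean or spectral. For a stack $\ba=(a_1,\dots,a_n)$ of vectors, $|\ba|^2=\frac1n\sum_i\|a_i\|^2$ and $|\ba|_\infty=\max_i\|a_i\|$. The stack is \emph{centered} if $\sum_ia_i=0$. Matrices act on the stack index. The letters $c,C$ denote positive universal constants, while $\CM\ge1$ depends only on the method, including $n$ and the network. Given $T$ and $\delta\in(0,1)$, put $\Lambda=\log(16T/\delta)$. A \emph{logarithmic factor} is a number of the form $(\CM\Lambda)^{\CM}$. The letter $m$ denotes one that may grow from line to line, and $m_0,m_1,m_2$ denote fixed ones.

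\section{Problem Setup}\label{sec:setup}

All agents start from a deterministic point $x^1$. Let $\ba(x)=(\nabla f_i(x)-\nabla f(x))_{i\in[n]}$ and $f^\star=\inf f$. Fix $L,\Delta>0$, $\sigma,\zeta\ge0$ and $H\in[0,2L]$.

\begin{assumption}\label{as:cost}
Each $\nabla f_i$ is $L$-Lipschitz, $f(x^1)-f^\star\le\Delta$, and $|\ba(x)|_\infty\le\zeta+H\|x-x^1\|$ for all $x$.
\end{assumption}

For $H=0$ this is the usual bounded heterogeneity. For $H=2L$ the last condition follows from smoothness, with $\zeta=|\ba(x^1)|_\infty$, and we recover the non-convex setting of \cite{source}. Intermediate values cover second-order similarity. In all cases $\ba(x)$ is centered and $|\ba(x)-\ba(y)|\le L\|x-y\|$.

\begin{assumption}\label{as:noise}
At time $t$, agent $i$ queries a point $x_i^t$ and receives $g_i^t=\nabla f_i(x_i^t)+z_i^t$, where $z_i^t=z_i(x_i^t,\omega_i^t)$. The samples $\omega_i^t$ are independent. For every $x$, we have $\E z_i(x,\omega_i^t)=0$ and $\E\exp(\|z_i(x,\omega_i^t)\|^2/\sigma^2)\le e$. The case $\sigma=0$ means exact gradients.
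\end{assumption}

An \emph{instance} is a choice of dimension, costs and oracles that satisfies both assumptions. We use the stationarity measure of \cite{source},
\begin{equation}\label{eq:measure}
\G=\frac1{nT}\sum_{t\in[T]}\sum_{i\in[n]}\|\nabla f(x_i^t)\|^2 .
\end{equation}

\section{The Class of Linear Methods}\label{sec:methods}

A linear method keeps a stack $\xi^t$ of $N$ vectors in $\R^d$, such as models, trackers and buffers. With step-size $\alpha>0$, it runs
\begin{equation}\label{eq:method}
\xi^1=r\otimes x^1,\qquad \bx^t=O\xi^t,\qquad \xi^{t+1}=A_t\xi^t-\alpha B_t\bg^t .
\end{equation}
Here $r\in\R^N$ and $O\in\R^{n\times N}$ are fixed, and $A_t\in\R^{N\times N}$, $B_t\in\R^{N\times n}$ are random. None of them depends on $\alpha$, $T$ or the instance.

\begin{assumption}\label{as:method}
The following hold for some $\ell\in\R^N$ and $c_0\ge1$, with $\Pi=I-r\ell^\top$.
\begin{enumerate}
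\item The pairs $(A_t,B_t)$, $t\in\mathbb{Z}$, are uniformly bounded, independent of each other and of the samples, and their laws are periodic in $t$.
\item $A_tr=r$, $Or=\one$, $\ell^\top r=1$, $\ell^\top\E A_t=\ell^\top$ and $\ell^\top\E B_t=\one^\top/n$.
\item For $k\ge1$, the products $U_{t,k}=\Pi A_{t-1}\cdots A_{t-k}$ satisfy $\E\|U_{t,k}\|^2\le c_0e^{-k/c_0}$ and, almost surely, $\|U_{t,k}\|\le c_0k^{c_0}$.
\end{enumerate}
\end{assumption}

The second condition says that the method commutes with translations and weights the agents equally on average. The third is stability: without gradients, the state approaches consensus in mean square, and no realization grows faster than polynomially. Assumptions \ref{as:cost}--\ref{as:method} are in force from now on.

Put $\hx^t=\ell^\top\xi^t$ and $\psi^t=-\Pi\xi^t/\alpha$, so that $\hx^1=x^1$ and $\psi^1=0$. Since $\Pi A_t\Pi=\Pi A_t$, the recursion \eqref{eq:method} becomes
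\begin{equation}\label{eq:normal}
\begin{aligned}
\bx^t&=\one\otimes\hx^t-\alpha O\psi^t, &\qquad \psi^{t+1}&=\Pi(A_t\psi^t+B_t\bg^t),\\
\hx^{t+1}&=\hx^t-\alpha h^t, & h^t&=\ell^\top(A_t\psi^t+B_t\bg^t).
\end{aligned}
\end{equation}
With $U_{t,0}=\Pi$, define
\[
\Psi_t=\sum_{k\ge1}U_{t,k-1}B_{t-k},\qquad q_{t,0}=\ell^\top B_t,\qquad q_{t,k}=\ell^\top A_tU_{t,k-1}B_{t-k}\quad(k\ge1).
\]
The series converges almost surely and in $L^2$, and $\Psi_{t+1}=\Pi(A_t\Psi_t+B_t)$. The row vector $q_{t,k}$ is the weight of $\bg^{t-k}$ in $h^t$. Let $\oE$ denote expectation followed by averaging over one period in $t$, and set
\[
Q_t=\ell^\top(A_t\Psi_t+B_t),\qquad \beta=\tfrac1n\oE[\one^\top O\Psi_t],\qquad D_t=O\Psi_t-\one\beta,\qquad s_t=\sum_{k\ge0}\|q_{t,k}\|^2 .
\]

\begin{definition}
For a centered stack $\ba$, let $\fv(\ba)^2=\oE\|Q_t\ba\|^2$ and $\fb(\ba)^2=\oE|D_t\ba|^2$. The \emph{noise gain}, \emph{leakage} and \emph{bias} of the method are
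\[
s=\oE s_t,\qquad v=\max\fv(\ba)^2,\qquad b=\max\fb(\ba),
\]
where the maxima are over centered stacks of any dimension with $|\ba|_\infty\le1$. The method is \emph{bias-corrected} if $v=b=0$.
\end{definition}

To interpret $v$ and $b$, feed the method constant gradients $\ba$ that sum to zero, so that the global cost is flat. In steady state, $\hx^t$ is a martingale with average variance $\alpha^2\fv(\ba)^2$ per step. The query points have spread $\alpha\fb(\ba)$ around $\hx^t-\alpha\beta\ba$. In a bias-corrected method, all agents come to rest at a common point. The maxima are semidefinite programs in the Gram matrix of $\ba$, and are attained in dimension $n$. Also $s\ge1/n$, because $\E q_{t,0}=\one^\top/n$.

\section{Main Results}\label{sec:main}

Subsection \ref{sub:prelim} gives the estimates shared by both bounds. Subsections \ref{sub:upper} and \ref{sub:lower} treat a given step-size, and Subsection \ref{sub:rate} optimizes over it.

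\subsection{Preliminaries}\label{sub:prelim}

In this subsection we assume $\alpha L\le1/m_0$ and $T\ge m_0$, for a sufficiently large logarithmic factor $m_0$. We write
\[
\kappa=\alpha Lb+\sqrt{\alpha Lv},\qquad \nu^t=\sum_{k=0}^{t-1}q_{t,k}\bz^{t-k}.
\]
For a sequence $y^t$ and $\tau\le T$, let $\|y^t\|_\tau^2=\frac1T\sum_{t\le\tau}\|y^t\|^2$, with $|\cdot|$ in place of $\|\cdot\|$ for stacks indexed by agents. The first lemma says that short time averages are close to their means.

\begin{lemma}\label{lm:typical}
There is a deterministic partition of $[T]$ into blocks of at most $m$ consecutive times such that the following hold on an event $\mathcal{A}$ of probability at least $1-\delta/2$.
\begin{enumerate}
\item $\|U_{t,k}\|\le me^{-k/m}$ for $t\in[T+1]$ and $k\ge0$. Hence $\|\Psi_t\|,\|D_t\|,\|Q_t\|,s_t\le m$.
\item For every block $I$ and every centered $\ba$, we have $s/2\le\avg_{t\in I}s_t\le2s$ and
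\begin{gather}
\tfrac12\fv(\ba)^2\le\avg_{t\in I}\|Q_t\ba\|^2\le2\fv(\ba)^2,\label{eq:blockQ}\\
\tfrac12\fb(\ba)^2\le\min_y\avg_{t\in I}|D_t\ba-\one\otimes y|^2\le\avg_{t\in I}|D_t\ba|^2\le2\fb(\ba)^2.\label{eq:blockD}
\end{gather}
\item $\max_{t\le T}|\bz^t|\le m\sigma$ and $\|\nu^t\|_T^2\le Cs\sigma^2+m\sigma^2/T$.
\end{enumerate}
\end{lemma}

The map $x\mapsto\alpha\beta\ba(x)$ is Lipschitz with constant $\CM\alpha L\le1/2$. We can therefore define the \emph{center} $\tx^t$ as the unique solution of $\tx^t=\hx^t-\alpha\beta\ba(\tx^t)$. Put
\[
\ba^t=\ba(\tx^t),\qquad p^t=\nabla f(\tx^t),\qquad \be^t=\bx^t-\one\otimes\tx^t,\qquad \tih^t=(\tx^t-\tx^{t+1})/\alpha .
\]
Then $\tih^t=h^t+\beta(\ba^{t+1}-\ba^t)$, and the contraction property gives
\begin{equation}\label{eq:center}
\|\tx^t-\tx^j\|\le2\|\hx^t-\hx^j\|,\qquad \|\tx^1-x^1\|\le m\alpha\zeta,\qquad \|\tih^t-h^t\|\le m\alpha L\|h^t\|.
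\end{equation}
Let $t^\circ$ be the first time of the block that contains $t$, and set
\[
X_\tau=L\|\be^t\|_\tau+\sqrt{\alpha L}\,\|h^t\|_\tau,\qquad Y_\tau=\|p^t\|_\tau+X_\tau+\sqrt{\alpha Ls}\,\sigma+\frac{\zeta}{\sqrt T}.
\]
The next lemma compares the method on each block with its steady-state response to the constant gradients $\ba^{t^\circ}$.

\begin{lemma}\label{lm:linear}
On $\mathcal{A}$, for all $\tau\le T$,
\begin{gather*}
L\|\tx^t-\tx^{t^\circ}\|_\tau+L\|\be^t+\alpha D_t\ba^{t^\circ}\|_\tau+\|\tih^t-h^t\|_\tau\le m\sqrt{\alpha L}\,Y_\tau,\\
\|h^t-\nu^t-Q_t\ba^{t^\circ}\|_\tau\le mY_\tau .
\end{gather*}
\end{lemma}

Finally, let $\Ft$ be generated by the matrices and samples with time index less than $t$, and let $\mu^t=h^t-\frac1n\sum_i\nabla f_i(x_i^t)$. By smoothness,
\begin{equation}\label{eq:drift}
\|h^t-p^t-\mu^t\|\le L|\be^t|,\qquad \big|\sqrt{\G}-\|p^t\|_T\big|\le L\|\be^t\|_T .
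\end{equation}

\begin{lemma}\label{lm:mart}
There are $\Ft$-measurable $\rho_t\ge0$ with the following properties.
\begin{enumerate}
\item On $\mathcal{A}$, for all $\tau\le T$,
\[
\max_{t\le\tau}\rho_t\le m\Big(\max_{t\le\tau}\|p^t\|+\frac{\kappa}{\sqrt{\alpha L}}\max_{t\le\tau}|\ba^t|_\infty+\sigma+\zeta\Big).
\]
\item Fix a number $\bar\rho>0$ and $\Ft$-measurable vectors $y^t$. With probability at least $1-\delta/4$, every $\tau\le T$ with $\max_{t\le\tau}\rho_t\le\bar\rho$ satisfies
\[
\frac1T\Big|\sum_{t\le\tau}\langle y^t,\mu^t\rangle\Big|\le\frac18\|y^t\|_\tau^2+\frac{8\bar\rho^2\Lambda}{T},\qquad \frac1T\Big\|\sum_{t\le\tau}\mu^t\Big\|\le2\bar\rho\sqrt{\frac\Lambda T}.
\]
\end{enumerate}
\end{lemma}

\subsection{Upper Bound}\label{sub:upper}

\begin{theorem}\label{thm:upper}
Let $m_0/T\le\alpha L\le1/m_0$ and $\alpha TH\kappa\le c$. Then, on every instance, with probability at least $1-\delta$,
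\[
\G\le C\Big(\frac{\Delta}{\alpha T}+\alpha Ls\sigma^2+\kappa^2\zeta^2\Big)+\frac{m(\sigma^2+\zeta^2)}{T}.
\]
\end{theorem}

\begin{remark}
The condition on $\kappa$ has a simple reading. With gradients of size $\gamma$, the center can travel a distance $\alpha T\gamma$. This raises the heterogeneity by $\alpha TH\gamma$, and the method converts heterogeneity into gradient error with gain $\kappa$. The loop gain is thus $\alpha TH\kappa$. It vanishes for bias-corrected methods.
\end{remark}

\subsection{Lower Bound}\label{sub:lower}

Call an instance \emph{quadratic} if each $f_i$ is quadratic, $f$ is strongly convex, and the noise is bounded, i.i.d.\ and independent of the query.

\begin{theorem}\label{thm:lower}
Let $\alpha L\le1/m_0$ and $T\ge m_0$. Each of the following bounds holds with probability at least $1-\delta$ on some quadratic instance.
\begin{enumerate}
\item $\G\ge c\min\{L\Delta,\Delta/(\alpha T)\}$.
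\item If also $\alpha LT\ge m_0$, then $\G\ge c(\alpha Ls\sigma^2+\kappa^2\zeta^2+\kappa H\Delta)-m(\sigma^2+\zeta^2)/T$.
\end{enumerate}
\end{theorem}

\begin{remark}
The term $\kappa H\Delta$ exceeds $\Delta/(\alpha T)$ exactly when $\alpha TH\kappa>1$. So the loop-gain condition of Theorem \ref{thm:upper} reflects the behavior of the method, and not a weakness of the proof.
\end{remark}

\subsection{The Rate of a Linear Method}\label{sub:rate}

Define
\[
\Phi_T=\sqrt{\frac{L\Delta(s\sigma^2+v\zeta^2)}{T}}+\Big(\frac{b\zeta L\Delta}{T}\Big)^{2/3}+\Delta\sqrt{\frac{bLH}{T}}+\Delta\Big(\frac{vLH^2}{T}\Big)^{1/3}.
\]

\begin{theorem}\label{thm:main}
For every method satisfying Assumption \ref{as:method}, there is a logarithmic factor $m_2$ such that the following hold whenever $R_T:=m_2(L\Delta+\sigma^2+\zeta^2)/T\le L\Delta$.
\begin{enumerate}
\item With $\alpha=c\Delta/(T\Phi_T+m_0L\Delta)$, every instance satisfies $\G\le C\Phi_T+R_T$ with probability at least $1-\delta$.
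\item For every $\alpha\in(0,1/L]$, some quadratic instance satisfies $\G\ge c\Phi_T-R_T$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The condition $R_T\le L\Delta$ only excludes horizons at which the bound is, up to a constant, no better than staying at $x^1$. For fixed $\delta<1/2$, define the \emph{rate} of a method as the $(1-\delta)$-quantile of $\G$, maximized over instances and then minimized over $\alpha\in(0,1/L]$. The rate is at least $2L\Delta/T$, because the first squared gradient can equal $2L\Delta$. Letting $T\to\infty$ in Theorem \ref{thm:main} gives the following.

\begin{corollary}\label{cor:classes}
Without a heterogeneity bound ($H=2L$), each method is in one of three classes.
\begin{enumerate}
\item If $v>0$, its rate is $\Theta\big(L\Delta(v/T)^{1/3}\big)$.
\item If $v=0<b$, its rate is $\Theta\big(\sigma\sqrt{sL\Delta/T}+L\Delta\sqrt{b/T}\big)$.
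\item If $v=b=0$, its rate is $\Theta\big(\sigma\sqrt{sL\Delta/T}\big)$ for $\sigma>0$, and $\widetilde\Theta(1/T)$ for $\sigma=0$.
\end{enumerate}
The constants in $\Theta$ are universal. In particular, a method has the centralized rate $\mathcal{O}(\sigma\sqrt{L\Delta/(nT)})$ at every noise level $\sigma>0$ if and only if it is bias-corrected and $s=\mathcal{O}(1/n)$. Under bounded heterogeneity and exact gradients ($H=\sigma=0<\zeta$), the same three classes have rates $T^{-1/2}$, $T^{-2/3}$ and, up to logarithms, $T^{-1}$.
\end{corollary}

\begin{remark}
Neither $\delta$ nor $d$ appears in $\Phi_T$. For \gt, this removes the factor $\log(d/\delta)$ from the leading term of \cite{source}, and it allows random links. Since the lower bound holds with high probability, it also applies to $\E\G$. Hence no MSE analysis of any of these methods can give a leading term of smaller order.
\end{remark}

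\begin{remark}
The results have two limits. First, we do not track how $m_2$ depends on the method, so we obtain no explicit transient time, unlike \cite{source,suda}. Second, the lower bounds concern constant step-sizes and the measure \eqref{eq:measure}. They do not cover step-size schedules or post-processing of the iterates.
\end{remark}

\section{Examples}\label{sec:examples}

We now derive Table \ref{tab:main}, using two observations. First, call a method \emph{conservative} if $\ell^\top A_t=\ell^\top$ and $\ell^\top B_t=\one^\top/n$ almost surely. Then $q_{t,k}=0$ for $k\ge1$, so $s=1/n$ and $v=0$.

Second, suppose that for each centered $\ba$ there is a deterministic \emph{rest state}: all query points agree in it, and every realization of \eqref{eq:method} with $\bg^t=\ba$ leaves it fixed. By stability, its component $\psi$ equals $\Psi_t\ba$. Thus $Q_t\ba=0$ and $D_t\ba=0$, and the method is bias-corrected.

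Below, auxiliary stacks $\bc$ start at zero and have mean $\bar c$, and $r$ equals one on the models and zero on $\bc$. Unless stated otherwise, $\hx$ is the average of the models.

\paragraph{DSGD.} Here $A_t=B_t=W$, with $W$ doubly stochastic and $\lambda=\|W-J\|<1$. The method is conservative and $D_t=\sum_{k\ge1}(W-J)^k$, so $b\le\lambda/(1-\lambda)$. Equality holds if $W$ is circulant, symmetric and positive semidefinite: take $a_i$ to be the entries of a Fourier eigenvector for $\lambda$, viewed as unit vectors in $\R^2$.

With momentum $\varpi\in(0,1)$, the update is $\bc^+=\varpi\bc+(1-\varpi)\alpha\bg$, $\bx^+=W(\bx-\bc^+)$. It is conservative once $\varpi\bar c/(1-\varpi)$ is subtracted from $\hx$. In steady state $\bc=\alpha\ba$, so $b$ is unchanged.

\paragraph{One-way packet loss.} Let $A_t=B_t=W_t$ be i.i.d.\ and row-stochastic, with finitely many values and positive diagonals. Assume that $\overline W=\E W_t$ is irreducible and doubly stochastic. For example, take a symmetric weight matrix, drop each directed message independently with a common probability, and add the lost weight to the diagonal. Some finite product of the $W_t$ is a positive matrix with positive probability, which gives stability.

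For centered $\ba$, averaging over the past gives $\E[Q_t\ba\mid W_t]=\frac1n\one^\top W_t(I-\overline W+J)^{-1}\ba$. If $v=0$, then $\one^\top W_t$ annihilates all centered vectors, so $W_t$ is doubly stochastic almost surely. In every other case, $v>0$.

\paragraph{FedAvg and Local SGD.} Take $A_t=B_t=I$, except when $K$ divides $t$. At those times both matrices replace each model by the average over a uniform random set of $S$ agents. The local steps of unsampled agents are virtual, and Local SGD is the case $S=n$. We have $\Psi_t=j(I-J)$ with $j=(t-1)\bmod K$, which gives $b$. For centered $\ba$, $Q_t\ba$ vanishes except at averaging times, when it is $K$ times the sample mean of $\ba$. This gives $v$. Finally,
\[
Ks=\frac{K-1}{n}+\frac1S+(K-1)\Big(\frac1S-\frac1n\Big)=\frac KS.
\]
Since $v/T$ depends on $K$ and $T$ only through the number of rounds $T/K$, local steps do not reduce the $T^{-1/3}$ term.

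\paragraph{Error feedback and stale gradients.} All agents query a server model $x$, and agent $i$ reports when an independent Bernoulli$(\pi)$ variable $\iota_i$ equals one. Error feedback \cite{stich} runs
\[
x^+=x-\tfrac1n\textstyle\sum_i\iota_i(c_i+\alpha g_i),\qquad c_i^+=(1-\iota_i)(c_i+\alpha g_i).
\]
It is conservative with $\hx=x-\bar c$. In steady state, $c_i$ is $\alpha a_i$ times an independent geometric variable of variance $(1-\pi)/\pi^2$, which gives $b$.

Reusing stale gradients, as in \cite{sag}, means $c_i^+=(1-\iota_i)c_i+\alpha\iota_ig_i$ and $x^+=x-\bar c^{\,+}$. Here $\hx=x-(1-\pi)\bar c/\pi$, and $\bc=\alpha\ba$ gives a rest state. From $\alpha h=\frac1{n\pi}\sum_i[(\pi-\iota_i)c_i+\alpha\iota_ig_i]$ we get $s=(2-\pi)/(n\pi)$. Both methods are stable, because each report erases the old $c_i$.

\paragraph{GT, ED and SCAFFOLD.} In these methods $\bc$ stays centered, so we may replace it by $(I-J)\bc$ when forming $A_t$. Let $W_t$ be i.i.d.\ and doubly stochastic with $\|\E[W_t^\top W_t]-J\|<1$. With $\bc^t=\alpha(\mathbf y^{t-1}-\bg^{t-1})$, where $\mathbf y$ is the tracker, \gt{} reads
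\[
\bx^+=W_t\bx-W_t^2(\bc+\alpha\bg),\qquad \bc^+=W_t(\bc+\alpha\bg)-\alpha\bg .
\]
Each block of $U_{t,k}$ is, up to sign, a sum of at most $k$ products of $k$ factors $W_j-J$ or $(W_j-J)^2$. These factors have norm at most one and contract in mean square, which gives stability.

ED reads $\bx^+=W(\bx-\bc-\alpha\bg)$, $\bc^+=\bx-\alpha\bg-\bx^+$, with $W$ symmetric. A nontrivial eigenvalue $\omega$ of $W$ contributes the characteristic polynomial $z^2-2\omega z+\omega$, which is stable for $\omega\in(-1/3,1)$.

SCAFFOLD with full participation forms $\mathbf y=\bx-\bc-\alpha\bg$ and sets $\bx^+=\mathbf y$, $\bc^+=\bc$. When $K$ divides $t$, it instead sets $\bx^+=J\mathbf y$ and $\bc^+=\bc+(I-J)\mathbf y/K$. Here $U_{t,k}=0$ for $k\ge2K$.

All three methods are conservative, and $\bx=0$, $\bc=-\alpha\ba$ is a rest state for each.

\section{Conclusion}\label{sec:conc}

The worst-case non-convex rate of a stable linear method is decided by how it responds to noise and to constant gradients that sum to zero. The network may wander, stay spread out or come to rest, and these behaviors give the only three possible exponents. Open directions include sharp transient times within the class, P\L{} costs, step-size schedules, and nonlinear operations such as clipping and biased compression.

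\appendix

\section{Introduction}

Appendix \ref{ap:ineq} lists standard inequalities. Appendices \ref{ap:tech} and \ref{ap:setup} prove the lemmas, and Appendices \ref{ap:upper}--\ref{ap:rate} prove the theorems.

The proofs of the lemmas and of Theorems \ref{thm:upper} and \ref{thm:lower} produce finitely many logarithmic factors $m$, none of which depends on $m_0$. We choose $m_0$ after them. Under the stated hypotheses, each expression $m\sqrt{\alpha L}$, $m/T$ or $m/(\alpha LT)$ that occurs is then below any prescribed universal constant.

\section{Useful Inequalities}\label{ap:ineq}

Write $\E_j$ for the conditional expectation given the past before step $j$.

\begin{proposition}\label{pr:subg}
Let $y_j\in\R^d$ be finitely many martingale differences with $\E_j\exp(\|y_j\|^2/\varsigma_j^2)\le e$ for deterministic $\varsigma_j$, and let $\varsigma^2=\sum_j\varsigma_j^2$.
\begin{enumerate}
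\item $\E_j\exp\langle w,y_j\rangle\le\exp(\varsigma_j^2\|w\|^2)$ for every $w$ determined by the past.
\item $\Prob(\max_k\|\sum_{j\le k}y_j\|\ge x)\le2e^{-x^2/(4\varsigma^2)}$, and $\E\exp(\|\sum_jy_j\|^2/(12\varsigma^2))\le e$.
\item If $V_j\ge0$ are adapted and $\E_j\exp(V_j/w_j)\le e$ for deterministic $w_j>0$, then $\sum_jV_j\le\sum_jw_j+x\max_jw_j$ with probability at least $1-e^{-x}$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\E e^{V^2}\le e$, $\E V\ge0$ and $\theta\ge0$, then $\E[e^{\theta V}-\theta V]\le e^{\theta^2}$. For $\theta\le1$ this follows from $e^x-x\le e^{x^2}$, and for $\theta>1$ from $\theta V\le(\theta^2+V^2)/2$, in both cases with Jensen's inequality. Taking $V=\langle w,y_j\rangle/(\varsigma_j\|w\|)$ gives part 1.

Pinelis \cite[Theorem 3.1]{pinelis} shows that, for martingales in a Hilbert space and $\theta>0$,
\[
\Prob\Big(\max_k\Big\|\sum_{j\le k}y_j\Big\|\ge x\Big)\le2e^{-\theta x}\Big\|\prod_j\E_j\big[e^{\theta\|y_j\|}-\theta\|y_j\|\big]\Big\|_{L^\infty}.
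\]
The product is at most $e^{\theta^2\varsigma^2}$. The choice $\theta=x/(2\varsigma^2)$ gives the tail bound in part 2, and integrating it gives the moment bound.

For part 3, Jensen's inequality gives $\E\exp(\sum_j(V_j-w_j)/\max_jw_j)\le1$, and Markov's inequality applies.
\end{proof}

Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$ and $f(x)-f^\star\le2\Delta+L\|x-x^1\|^2$. Also, any sequence of vectors satisfies
\begin{equation}\label{eq:agmon}
\max_{t\le T}\|y^t\|^2\le\|y^t\|_T^2+2T\|y^t\|_T\,\|y^{t+1}-y^t\|_T .
\end{equation}
Indeed, the maximum of $\|y^t\|^2$ is at most its mean plus its total variation, which we bound by the Cauchy--Schwarz inequality.

\section{Technical Results}\label{ap:tech}

\begin{proof}[Proof of Lemma \ref{lm:typical}]
\emph{Part 1.} Markov's inequality gives $\Prob(\|U_{t,k}\|>e^{-k/(4c_0)})\le c_0e^{-k/(2c_0)}$. Let $k_0=\lceil\CM\Lambda\rceil$ with $\CM$ large. By a union bound, with probability at least $1-\delta/8$,
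\begin{equation}\label{eq:tail}
\|U_{t,k}\|\le e^{-k/(4c_0)}\qquad\text{for all } t\in[T+1],\ k\ge k_0 .
\end{equation}
For $k<k_0$ we use the almost sure polynomial bound.

\emph{Part 2.} Fix a small $\theta_0>0$ that depends only on the method. Let $V_t$ be $s_t$, or any entry of $Q_t^\top Q_t$, $D_t^\top D_t$ or $\one^\top D_t$. Let $V_t'$ be the same quantity with the series for $\Psi_t$ and $s_t$ cut at lag $k_0$. If the constant in $k_0$ is large, then $|V_t-V_t'|\le\theta_0$ on \eqref{eq:tail}. By convergence in $L^2$, also $|\E V_t-\E V_t'|\le\theta_0$.

The variable $V_t'$ is almost surely bounded by a polynomial in $k_0$. It depends only on the matrices with index in $[t-k_0,t]$. Partition $[T]$ into blocks with lengths in $[k_1,2k_1]$, and split each block into residue classes modulo $k_0+1$. Within a class, the $V_t'$ are independent. Take $k_1$ to be a large logarithmic factor, rounded up. Hoeffding's inequality and a union bound then show that, with probability at least $1-\delta/8$, every block average of every $V_t'$ is within $\theta_0$ of its expectation. An incomplete period changes this expectation by at most $\theta_0$. Hence
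\begin{equation}\label{eq:entry}
\Big|\avg_{t\in I}V_t-\oE V_t\Big|\le4\theta_0\qquad\text{for all blocks } I .
\end{equation}
Since $s\ge1/n$, this gives the claim for $s_t$.

For \eqref{eq:blockQ} and \eqref{eq:blockD} it suffices to treat scalar stacks and sum over coordinates. On the null space of the quadratic form $\fv^2$, we have $Q_t\ba=0$ almost surely for every $t$. On its orthogonal complement among centered vectors, the form is positive definite, with a smallest eigenvalue that depends only on the method. Thus \eqref{eq:entry} implies \eqref{eq:blockQ} if $\theta_0$ is small. The same argument gives \eqref{eq:blockD}, because $\oE[\one^\top D_t]=0$ and
\[
\min_y\avg_{t\in I}|D_t\ba-y\one|^2=\avg_{t\in I}|D_t\ba|^2-\Big(\avg_{t\in I}\tfrac1n\one^\top D_t\ba\Big)^2 .
\]

\emph{Part 3.} Condition on all the matrices, and suppose that \eqref{eq:tail} and \eqref{eq:entry} hold. The vectors $z_i^t$, ordered by time and then by agent, remain martingale differences with the bound of Assumption \ref{as:noise}. Convexity gives $\E\exp(|\bz^t|^2/\sigma^2)\le e$, so $\max_t|\bz^t|\le m\sigma$ with probability at least $1-\delta/8$.

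Let $\nu_0^t$ be the part of $\nu^t$ with lags $k\le k_0$. By \eqref{eq:tail}, $\|\nu^t-\nu_0^t\|\le m\sigma/T$. By Proposition \ref{pr:subg}(2), $\exp(\|\nu_0^t\|^2/(12\sigma^2s_t))$ has conditional mean at most $e$, given the samples before time $t-k_0$. (Times with $\sigma^2s_t=0$ contribute nothing.) Apply Proposition \ref{pr:subg}(3) along each residue class modulo $k_0+1$ and add the results. With probability at least $1-\delta/8$,
\[
\sum_{t\le T}\|\nu_0^t\|^2\le12\sigma^2\sum_{t\le T}s_t+m\sigma^2\le24Ts\sigma^2+m\sigma^2 .\qedhere
\]
\end{proof}

\section{Analysis Setup}\label{ap:setup}

Write $\bg^t=\ba^t+\bu^t+\bz^t$. Then $u_i^t=p^t+\nabla f_i(x_i^t)-\nabla f_i(\tx^t)$, so $|\bu^t|\le\|p^t\|+L|\be^t|$. Define $\varphi^t$ by
\[
\psi^t=\Psi_t\ba^t+\chi^t+\varphi^t,\qquad \chi^t=\sum_{k=1}^{t-1}U_{t,k-1}B_{t-k}\bz^{t-k}.
\]
Substitution into \eqref{eq:normal} gives the identities
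\begin{align}
\be^t&=-\alpha D_t\ba^t-\alpha O(\chi^t+\varphi^t),\label{eq:e}\\
h^t&=Q_t\ba^t+\nu^t+\ell^\top(A_t\varphi^t+B_t\bu^t),\qquad \nu^t=\ell^\top(A_t\chi^t+B_t\bz^t),\label{eq:h}\\
\varphi^{t+1}&=\Pi(A_t\varphi^t+B_t\bu^t)-\Psi_{t+1}(\ba^{t+1}-\ba^t),\qquad \varphi^1=-\Psi_1\ba^1.\label{eq:phi}
\end{align}
By \eqref{eq:center} and Assumption \ref{as:cost},
\begin{equation}\label{eq:a}
|\ba^{t+1}-\ba^t|\le2\alpha L\|h^t\|,\qquad |\ba^t|_\infty\le2\zeta+H\|\tx^t-\tx^1\|.
\end{equation}
On $\mathcal{A}$ we have $\|\chi^t\|,\|\nu^t\|\le m\sigma$. All terms in \eqref{eq:phi} lie in the range of $\Pi$, so unrolling it gives, on $\mathcal{A}$,
\begin{equation}\label{eq:conv}
\|\varphi^t\|\le me^{-t/m}\zeta+\sum_{j<t}me^{-(t-j)/m}\big(\|p^j\|+L|\be^j|+\alpha L\|h^j\|\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:linear}]
Young's convolution inequality and \eqref{eq:conv} give $\|\varphi^t\|_\tau\le mY_\tau$. Since $s\ge1/n$, we also have $\|\chi^t\|_\tau\le m\sigma\le mY_\tau/\sqrt{\alpha L}$. Blocks have length at most $m$, so \eqref{eq:center} gives
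\[
\|\ba^t-\ba^{t^\circ}\|_\tau\le L\|\tx^t-\tx^{t^\circ}\|_\tau\le m\alpha L\|h^t\|_\tau\le m\sqrt{\alpha L}\,Y_\tau,
\]
and the same bound for $\|\tih^t-h^t\|_\tau$. Insert these estimates, together with $\|\bu^t\|_\tau\le Y_\tau$ and $\|D_t\|,\|Q_t\|\le m$, into \eqref{eq:e} and \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:mart}]
The pair $(A_t,B_t)$ is independent of $\Ft$ and $\bg^t$, and $\ell^\top\psi^t=0$. Hence Assumption \ref{as:method} gives $\E[\mu^t\mid\Ft]=0$. Define the $\Ft$-measurable quantity
\[
V_t=\sqrt v\,(1+\|\Psi_t\|)|\ba^t|+\|\chi^t+\varphi^t\|+|\bu^t|.
\]
Since $\frac1n\sum_i\nabla f_i(x_i^t)$ is the mean of $\bu^t$, \eqref{eq:h} gives $\|\mu^t\|\le\CM(V_t+|\bz^t|)$ almost surely. Indeed, if $v=0$ then $Q_t$ annihilates centered stacks, and otherwise $\CM$ absorbs $v^{-1/2}$.

Put $\rho_t=2\CM(V_t+\sigma)$. If $\rho_t\le\bar\rho$, then $\|\mu^t\|^2/\bar\rho^2\le\frac12+|\bz^t|^2/(2\sigma^2)$, where the last term is absent for $\sigma=0$. So the differences $\mu^t\mathbb{I}\{\rho_t\le\bar\rho\}$ satisfy Proposition \ref{pr:subg} with parameter $\bar\rho$. Part 1 of that proposition shows that
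\[
\exp\Big(\sum_{t\le\tau}\big[\theta\langle y^t,\mu^t\rangle\mathbb{I}\{\rho_t\le\bar\rho\}-\theta^2\bar\rho^2\|y^t\|^2\big]\Big),\qquad \theta=\pm\frac1{8\bar\rho^2},
\]
are supermartingales. Ville's inequality and part 2 of the proposition give the second claim of the lemma, with failure probability $4e^{-\Lambda}\le\delta/4$.

For the first claim, take all maxima over $t\le\tau$. Let $Z=\max|\ba^t|_\infty$ and $M=\max(\|p^t\|+L|\be^t|+\alpha L\|h^t\|)$. By \eqref{eq:conv}, $\max\|\varphi^t\|\le m(M+\zeta)$. Keeping a single term of the averages in \eqref{eq:blockQ} and \eqref{eq:blockD} gives $\|Q_t\ba^t\|\le m\sqrt vZ$ and $|D_t\ba^t|\le mbZ$. Now \eqref{eq:e} and \eqref{eq:h} yield
\[
M\le\max\|p^t\|+m\alpha L\big((b+\sqrt v)Z+M+\sigma+\zeta\big).
\]
Move the term $m\alpha LM$ to the left and substitute into $V_t$. The claim follows because $\sqrt v+\alpha Lb\le\kappa/\sqrt{\alpha L}$.
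\end{proof}

\section{Proof of the Upper Bound}\label{ap:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\eps$ be a small universal constant; the constants $C$ below do not depend on it. Assume $\alpha TH\kappa\le\eps$, and put
\[
\cE=\frac1{\eps^2}\Big(\frac\Delta{\alpha T}+\alpha Ls\sigma^2+\kappa^2\zeta^2+\frac{m_1(\sigma^2+\zeta^2)}T\Big),\qquad
\bar\rho=m\Big(\sqrt{2\alpha LT\cE}+\sqrt{\frac{\cE}{\alpha L}}+\sigma+\zeta\Big),
\]
where $m$ is the factor in Lemma \ref{lm:mart}(1). For large $m_1$ and $m_0$,
\begin{equation}\label{eq:rho}
\frac{\bar\rho^2\Lambda}T\le m\Big(\alpha L+\frac1{\alpha LT}\Big)\cE+\frac{m(\sigma^2+\zeta^2)}T\le2\eps^2\cE .
\end{equation}
We work on the intersection of $\mathcal{A}$ with the event of Lemma \ref{lm:mart}(2) for $y^t=p^t$. We prove by induction that, for $t\le T+1$,
\begin{equation}\label{eq:induct}
f(\tx^t)-f^\star\le\alpha T\cE,\qquad \|\tx^t-\tx^1\|\le6\alpha T\sqrt\cE .
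\end{equation}
For $t=1$, \eqref{eq:center} gives $f(\tx^1)-f^\star\le2\Delta+m\alpha^2L\zeta^2\le2\Delta+\alpha\zeta^2\le2\eps^2\alpha T\cE$.

Suppose that \eqref{eq:induct} holds for all $t\le\tau$. For these $t$ we have $\|p^t\|^2\le2\alpha LT\cE$, and \eqref{eq:a} gives $\kappa|\ba^t|_\infty\le8\eps\sqrt\cE$. Hence $\max_{t\le\tau}\rho_t\le\bar\rho$.

Apply \eqref{eq:blockQ} and \eqref{eq:blockD} on each block that meets $[\tau]$. Together with Lemmas \ref{lm:typical}(3) and \ref{lm:linear}, this gives
\[
X_\tau\le\sqrt2\,\kappa\max_{t\le\tau}|\ba^t|_\infty+C\sqrt{\alpha Ls}\,\sigma+m\sqrt{\alpha L}\Big(\frac\sigma{\sqrt T}+Y_\tau\Big).
\]
Since $m\sqrt{\alpha L}\le\eps$ and $Y_\tau\le\|p^t\|_\tau+X_\tau+2\eps\sqrt\cE$, we obtain
\begin{equation}\label{eq:X}
X_\tau\le C\eps\big(\sqrt\cE+\|p^t\|_\tau\big).
\end{equation}

Smoothness and $\|\tih^t\|\le2\|h^t\|$ give $f(\tx^{t+1})\le f(\tx^t)-\alpha\langle p^t,\tih^t\rangle+2\alpha^2L\|h^t\|^2$. By \eqref{eq:center} and \eqref{eq:drift}, $\|\tih^t-p^t-\mu^t\|_\tau\le X_\tau$. Sum over $t\le\tau$, divide by $\alpha T$, and use Lemma \ref{lm:mart}(2) and \eqref{eq:rho}:
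\[
\frac{f(\tx^{\tau+1})-f^\star}{\alpha T}+\|p^t\|_\tau^2\le2\eps^2\cE+\|p^t\|_\tau X_\tau+2X_\tau^2+\frac18\|p^t\|_\tau^2+16\eps^2\cE .
\]
Now use $\|p^t\|_\tau X_\tau\le\frac18\|p^t\|_\tau^2+2X_\tau^2$ and \eqref{eq:X}. For small $\eps$,
\[
\frac{f(\tx^{\tau+1})-f^\star}{\alpha T}+\frac12\|p^t\|_\tau^2\le C\eps^2\cE\le\frac\cE2 .
\]
This proves the first half of \eqref{eq:induct} at time $\tau+1$. It also shows that $\|p^t\|_\tau$ and $X_\tau$ are at most $\sqrt\cE$. For the second half,
\[
\|\tx^{\tau+1}-\tx^1\|\le2\alpha\Big\|\sum_{t\le\tau}h^t\Big\|\le2\alpha T\Big(\|p^t\|_\tau+X_\tau+2\bar\rho\sqrt{\Lambda/T}\Big)\le6\alpha T\sqrt\cE .
\]
The induction is complete. At $\tau=T$, \eqref{eq:drift} gives $\G\le4\cE$.
\end{proof}

\section{Proof of the Lower Bound}\label{ap:lower}

In this section $x^1=0$, $\Gamma=\sqrt{\G}$, $X=X_T$, $Y=Y_T$ and $G=\|p^t\|_T$. Again $\eps$ is a small universal constant, on which $c$ and $C$ do not depend.

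\begin{proof}[Proof of Theorem \ref{thm:lower}, part 1]
Let $\eta=\min\{L,1/(\alpha T)\}$ and $f_i(x)=\frac\eta2(x-x^\star)^2$ on $\R$, with $\eta(x^\star)^2=2\Delta$ and exact gradients. The lemmas apply with $\sigma=\zeta=0$, $\ba^t=0$ and $\tx^t=\hx^t$. Lemma \ref{lm:linear} gives $X\le\eps Y$. Hence $Y\le2G$, and \eqref{eq:drift} gives $G\le2\Gamma$.

Put $\gamma=|p^1|=\sqrt{2\eta\Delta}$, and suppose that $\Gamma\le\gamma/20$ on $\mathcal{A}$. Then $Y\le\gamma/5$, and \eqref{eq:agmon} gives $\max_t|p^t|^2\le\gamma^2(1+T\sqrt{\alpha L})$. By Lemma \ref{lm:mart}(1), every $\rho_t$ is at most the deterministic level $\bar\rho=m\gamma(1+T\sqrt{\alpha L})^{1/2}$. This level satisfies $\bar\rho\sqrt{\Lambda/T}\le\gamma/10$. On the event of Lemma \ref{lm:mart}(2), all $t\le T$ then satisfy
\[
|p^t-p^1|=\eta\alpha\Big|\sum_{j<t}h^j\Big|\le\eta\alpha T\big(Y+2\bar\rho\sqrt{\Lambda/T}\big)\le\frac{2\gamma}5 .
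\]
So $G\ge3\gamma/5$, which contradicts $G\le\gamma/10$. Thus $\Gamma>\gamma/20$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
\emph{Step 1: the instance.} Concatenate, agent by agent, the maximizers that define $v$ and $b$, and divide by $\sqrt2$. This gives a centered stack $\ba^\star$ in $\R^{2n}$ with $|\ba^\star|_\infty\le1$, $\fv(\ba^\star)^2\ge v/2$ and $\fb(\ba^\star)^2\ge b^2/2$.

Let $x=(y,w)$, with $y\in\R$, $w\in\R^{2n}\times\R^{d'}$ and $d'\ge2(nT)^2/\delta$. We view $a_i^\star$ as lying in the first $2n$ coordinates of $w$. Define
\[
f_i(y,w)=\frac\eta2(y-y^\star)^2+\frac L4\|w\|^2+\theta(y)\langle a_i^\star,w\rangle,\qquad \theta(y)=\zeta+\frac H8y,
\]
where $\eta=\kappa H$ and $y^\star=\sqrt{2\Delta/\eta}$. If $\kappa H=0$, we omit the coordinate $y$ and set $\theta\equiv\zeta$.

Since $\kappa\le m\sqrt{\alpha L}$, we have $\eta\le mL\sqrt{\alpha L}\le L/2$. So each $f_i$ is $L$-smooth. Moreover, $f(0)-f^\star\le\Delta$, and
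\[
a_i(x)=\Big(\frac H8\langle a_i^\star,w\rangle,\ \theta(y)a_i^\star\Big)
\]
has norm at most $\zeta+H\|x\|$. Thus Assumption \ref{as:cost} holds.

Let each $z_i^t$ be $\sigma$ times a uniformly random signed basis vector among the last $d'$ coordinates. With probability at least $1-\delta/4$, the $nT$ noise vectors use distinct coordinates. We work on the intersection of this event with $\mathcal{A}$, where
\begin{equation}\label{eq:nu}
\sigma^2(s_t-me^{-t/m})\le\|\nu^t\|^2=\sigma^2\sum_{k<t}\|q_{t,k}\|^2\le\sigma^2s_t .
\end{equation}
Put $\theta^\star=\theta(y^\star)$ and
\[
\gamma=\kappa\theta^\star+\sqrt{\alpha Ls}\,\sigma=\kappa\zeta+\tfrac18\sqrt{2\kappa H\Delta}+\sqrt{\alpha Ls}\,\sigma .
\]
We may assume $\gamma^2>m_1(\sigma^2+\zeta^2)/T$ for a large logarithmic factor $m_1$, since otherwise the claim is trivial. We suppose that $\Gamma\le\eps\gamma$ and derive a contradiction.

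\emph{Step 2: $Y\le C\gamma$.} Write $\tx^t=(\widetilde y^t,\tw^t)$, so that $p^t=(p_y^t,p_w^t)=(\eta(\widetilde y^t-y^\star),\frac L2\tw^t)$. Let $\theta^t=\theta(\widetilde y^{t^\circ})$, which is constant on blocks. Since $\kappa|\theta^t-\theta^\star|=|p_y^{t^\circ}|/8$, Lemma \ref{lm:linear} gives
\begin{equation}\label{eq:theta}
\kappa\|\theta^t-\theta^\star\|_T\le(G+\eps Y)/8 .
\end{equation}
The $y$-components of $\ba^{t^\circ}$ are at most $\|p^{t^\circ}\|$ in size, and $\|p^{t^\circ}\|_T\le2Y$. They can therefore be moved into the error terms of Lemma \ref{lm:linear}:
\begin{equation}\label{eq:approx}
L\|\be^t+\alpha\theta^tD_t\ba^\star\|_T\le\eps Y,\qquad \|h^t-\nu^t-\theta^tQ_t\ba^\star\|_T\le mY .
\end{equation}
The second bound also holds with $\tih^t$ in place of $h^t$. By Lemma \ref{lm:typical}(2) and \eqref{eq:nu}--\eqref{eq:approx},
\[
X\le\sqrt2\,\kappa\|\theta^t\|_T+\sqrt{2\alpha Ls}\,\sigma+2\eps Y\le2\gamma+\frac G4+3\eps Y .
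\]
We also have $G\le\Gamma+X$ and $Y\le G+X+2\gamma$. These three inequalities give $Y\le C\gamma$.

\emph{Step 3: the bias is small.} Let $\bw^t$ be the stack of the $w$-components of the query points. By Lemma \ref{lm:linear} and \eqref{eq:approx}, it differs from $\one\otimes\tw^{t^\circ}-\alpha\theta^tD_t\ba^\star$ by at most $2\eps Y/L$ in the norm $\|\cdot\|_T$. Since $\tw^{t^\circ}$ and $\theta^t$ are constant on blocks, the left inequality of \eqref{eq:blockD} gives
\[
\Gamma\ge\frac L2\|\bw^t\|_T\ge\frac{\alpha Lb}4\|\theta^t\|_T-\eps Y .
\]
Hence $\alpha Lb\|\theta^t\|_T\le C\eps\gamma$. Using \eqref{eq:approx}, \eqref{eq:drift} and \eqref{eq:theta} in turn, we get
\begin{equation}\label{eq:small}
L\|\be^t\|_T+G+\kappa\|\theta^t-\theta^\star\|_T+\alpha Lb\,\theta^\star\le C\eps\gamma .
\end{equation}
In particular, $\sqrt{\alpha L}\,(\sqrt v\,\theta^\star+\sqrt s\,\sigma)\ge\gamma/2$.

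\emph{Step 4: the center receives large increments.} By \eqref{eq:blockQ}, \eqref{eq:approx} and \eqref{eq:small},
\[
\sqrt{\alpha L}\,\|\tih_w^t-\nu^t-\theta^\star Q_t\ba^\star\|_T\le C\eps\gamma .
\]
Let $T'\in[T/4,T/2]$ be the last time of a block. The vectors $\nu^t$ and $Q_t\ba^\star$ use different coordinates. Hence Lemma \ref{lm:typical}(2) and \eqref{eq:nu} give
\[
\|\nu^t+\theta^\star Q_t\ba^\star\|_{T'}^2\ge\frac{s\sigma^2}8+\frac{v(\theta^\star)^2}{16}-\frac{m\sigma^2}T\ge\frac{s\sigma^2+v(\theta^\star)^2}{16}.
\]
For small $\eps$, it follows that
\begin{equation}\label{eq:large}
\alpha L\|\tih_w^t\|_{T'}^2\ge c\gamma^2 .
\end{equation}

\emph{Step 5: a bound on $\rho_t$.} The increments of $p^t$ have $\|\cdot\|_T$-norm at most $2\alpha L\|h^t\|_T\le C\sqrt{\alpha L}\,\gamma$. By \eqref{eq:approx}, $\|\tih_y^t\|_T\le mY$. So the increments of $p_y^t$ have norm at most $\alpha\eta mY\le m(\alpha L)^{3/2}\gamma$. Now \eqref{eq:agmon} gives
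\[
\max_t\|p^t\|^2\le C\gamma^2\big(1+T\sqrt{\alpha L}\big),\qquad \max_t|p_y^t|^2\le m\gamma^2\big(1+T(\alpha L)^{3/2}\big).
\]
Moreover, $\kappa|\ba^t|_\infty\le\gamma+|p_y^t|+\kappa\|p^t\|$. By Lemma \ref{lm:mart}(1), every $\rho_t^2$ is at most
\[
\bar\rho^2=m\Big(\frac{\gamma^2}{\alpha L}+\gamma^2T\sqrt{\alpha L}+\sigma^2+\zeta^2\Big).
\]
This level is deterministic, and $\bar\rho^2\Lambda/T\le\eps^2\gamma^2$ for large $m_0$ and $m_1$. We intersect with the event of Lemma \ref{lm:mart}(2) for this level and the vectors $p_w^t$. The total failure probability is at most $\delta$.

\emph{Step 6: energy balance.} Since $T-T'\ge T/2$, there is $\tau\in[T',T-1]$ with $\|p_w^{\tau+1}\|^2\le2G^2$. Sum the identity
\[
\alpha^2\|\tih_w^t\|^2=\|\tw^{t+1}\|^2-\|\tw^t\|^2+2\alpha\langle\tw^t,\tih_w^t\rangle
\]
over $t\le\tau$ and multiply by $L/(\alpha T)$. Using \eqref{eq:drift}, Lemmas \ref{lm:linear} and \ref{lm:mart}(2), and \eqref{eq:small}, we obtain
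\begin{align*}
\alpha L\|\tih_w^t\|_\tau^2&\le\frac{8G^2}{\alpha LT}+\frac4T\sum_{t\le\tau}\langle p_w^t,\tih_w^t\rangle\\
&\le8G^2+4G\big(G+L\|\be^t\|_T+\eps Y\big)+\frac{G^2}2+32\eps^2\gamma^2\le C\eps^2\gamma^2 .
\end{align*}
For small $\eps$ this contradicts \eqref{eq:large}. Hence $\Gamma>\eps\gamma$ with probability at least $1-\delta$.
\end{proof}

\section{On the Optimal Step-Size}\label{ap:rate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The condition $R_T\le L\Delta$ gives $T\ge m_2$ and $\Phi_T\le\CM m_2^{-1/3}L\Delta$. Let $\eps$ be a small universal constant. We choose $m_2$ after $m_0$, so large that $T\ge m_0^2$ and
\begin{equation}\label{eq:nontrivial}
\Phi_T+m_0L\Delta/T\le\eps L\Delta/m_0 .
\end{equation}

\emph{Part 1.} Take $\alpha=\eps\Delta/(T\Phi_T+m_0L\Delta)$. Then $\alpha L\le1/m_0$, and $\alpha LT\ge m_0$ by \eqref{eq:nontrivial}. Since $\alpha T\Phi_T\le\eps\Delta$, comparing $\Phi_T$ with each of its four terms gives
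\[
\alpha L(s\sigma^2+v\zeta^2)\le\Phi_T,\quad (\alpha Lb\zeta)^2\le\Phi_T,\quad \alpha^2LHbT\le\eps^2,\quad \alpha^3LH^2vT^2\le\eps^3 .
\]
The last two bounds imply $\alpha TH\kappa\le2\eps$. Theorem \ref{thm:upper} applies and gives the claim.

\emph{Part 2.} We consider three ranges of $\alpha$.

If $\alpha L<m_0/T$, then $\alpha L\le1/m_0$. Theorem \ref{thm:lower}(1) and \eqref{eq:nontrivial} give $\G\ge cL\Delta/m_0\ge c\Phi_T$.

If $m_0/T\le\alpha L\le1/m_0$, let $\Phi'\ge\Phi_T/4$ be the largest of the four terms of $\Phi_T$. When $\Delta/(\alpha T)\ge\Phi'$, we use Theorem \ref{thm:lower}(1). Otherwise $\alpha>\Delta/(T\Phi')$. According to which term equals $\Phi'$, the corresponding one of
\[
\alpha L(s\sigma^2+v\zeta^2),\qquad (\alpha Lb\zeta)^2,\qquad \alpha LbH\Delta,\qquad \sqrt{\alpha Lv}\,H\Delta
\]
is then at least $\Phi'$, and we use Theorem \ref{thm:lower}(2).

If $1/m_0<\alpha L\le1$, apply Theorem \ref{thm:lower}(2) to the smaller class of instances with parameters $L'=1/(\alpha m_0)\le L$ and $H'=HL'/L\ge H/m_0$. This gives
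\[
\G\ge\frac{c\,\Sigma}{m_0^2}-\frac{m(\sigma^2+\zeta^2)}T,\qquad \Sigma=s\sigma^2+(v+b^2)\zeta^2+(b+\sqrt v)H\Delta .
\]
Each term of $\Phi_T$ is at most $(L\Delta/T)^\omega\Sigma^{1-\omega}$ for some $\omega\in\{1/3,1/2,2/3\}$. By the weighted arithmetic--geometric mean inequality, it is at most $m_0^4L\Delta/T+\Sigma/m_0^2$. The claim follows once $m_2$ is large enough.
\end{proof}

\end{document}
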